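\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{enumerate}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Hset}{\mathcal{H}}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\dfn}{:=}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\title{\LARGE \bf Virtual actuators under controller-driven sampling:\\
how early must the sampling instants be announced?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study virtual-actuator (VA) fault-tolerant control of
continuous-time linear plants whose sampling periods are selected
on-line by the controller. The tracking theorem of Osella, Haimovich
and Seron assumes gains that are stabilising under arbitrary switching
of the period. We construct such gains, allowing them to depend on
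sampling instants announced a time $D$ in advance. Let the periods lie
in $[h_{\min},T]$, let $\lambda_j$ be the eigenvalues of the plant in
the closed right half plane, and suppose that
$T\max_j|\im\lambda_j|<\pi$. Under continuous-time stabilisability,
detectability and redundancy assumptions, and for persistent, correctly
diagnosed faults, a notice of order $T\sum_j\min\{1,T\re\lambda_j\}$
yields exponential setpoint tracking for every sequence of periods. The
implied constant depends only on the margin to the Nyquist limit, and
not on the order of the plant. No notice is needed under an explicit
spectral inequality. Conversely, if a fault leaves a single actuator,
the periods $T/3$, $2T/3$ and $T$ are allowed, and the above sum is at
least $60$, then every control law needs a notice of this order.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A \emph{virtual actuator} (VA) is a block inserted between a faulty
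plant and a controller designed for the healthy one. It hides the fault
from the controller and redistributes the control effort among the
actuators that remain \cite{steffen}. When the loop is closed over a
shared network, it is useful to let the controller also change the
sampling period on-line. This is known as controller-driven varying
sampling rate (VSR) operation.

Osella, Haimovich and Seron \cite{ohs13} combined the two techniques,
and later added fault detection and isolation (FDI) \cite{ohs16}. The
main result of \cite{ohs13} gives setpoint tracking for all sequences
of periods from a finite set, for plants with an invertible state
matrix. It \emph{assumes} that controller, observer and VA gains exist
for which the corresponding closed-loop matrices are stable under
arbitrary switching. This assumption is hardest to meet after a fault,
when fewer inputs are available.

Several results bear on it. Lie-algebraic design succeeds when there
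are nearly as many inputs as unstable modes \cite{ho13}. Singular value
assignment succeeds for stabilisable plants if the periods are below a
threshold that is found numerically \cite{sevim}; see \cite{hetel} for
a survey of other numerical conditions. For general switched systems,
controllers that know a given number of future modes can be sought
through families of linear matrix inequalities \cite{essick}, but these
do not say how many future modes are needed. Finally, observability
survives irregular sampling above a critical density \cite{wang}; see
also \cite{absil}. By duality this leads to deadbeat control, with a
look-ahead that grows at least linearly with the number of modes per
input.

In this paper, we relate the look-ahead, or \emph{notice}, to the
spectrum of the plant. Let $T$ bound the periods, let $\lambda_j$ be
the modes with $\re\lambda_j\ge0$, and put
\begin{equation}
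\label{eq:spec}
\begin{gathered}
\omega\dfn\max_j|\im\lambda_j|,\qquad \sigma\dfn\sum_j\re\lambda_j,\\
E\dfn\sum_j\min\{1,T\re\lambda_j\}.
\end{gathered}
\end{equation}
We retain from \cite{ohs13} the continuous-time stabilisability,
detectability and redundancy assumptions, and the assumption of a
persistent, correctly diagnosed fault. We drop the invertibility of the
state matrix, and allow any set of periods in $[h_{\min},T]$ with
$h_{\min}>0$. We prove the following.
\begin{enumerate}[a)]
\item If $T(\omega+2\sigma/\pi)<\pi$, suitable gains exist with no
notice.
\item If $\omega T<\pi$, they exist with notice $cTE$, where $c$
depends only on $\omega T$.
\item If $\omega T<\pi$, a fault leaves one actuator, and the periods
$T/3$, $2T/3$, $T$ are allowed, then no control law with notice at most
$T(E-30)/20$ keeps the state bounded for all sequences of periods.
\end{enumerate}
Our main contribution is the pair b)--c). In the setting of c), it
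determines the least notice, within a factor depending only on
$\omega T$, for every spectrum with $E\ge60$. In particular, a weakly
unstable mode costs only a fraction of a period, and the notice need
not grow with the number of modes.

Section~\ref{sec:probform} describes the scheme, and
Section~\ref{sec:design} constructs the gains. The main theorems are in
Section~\ref{sec:cl}. Section~\ref{sec:example} contains examples and
Section~\ref{sec:conclusions} concludes.

\section{Problem formulation}
\label{sec:probform}

\subsection{Continuous-time plant}

Consider
\begin{equation}
\label{eq:plant}
\dot x=Ax+BFu,\qquad y=Cx,\qquad v=C_vx,
\end{equation}
with state $x\in\R^n$, input $u\in\R^m$, measured output $y$ and
performance output $v$. The fault matrix $F$ belongs to a finite set
$\{F_0,\dots,F_N\}$, where $F_0=I$. Throughout, we assume that every
$(A,BF_i)$ is stabilisable, that $(C,A)$ is detectable, and that
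\begin{equation}
\label{eq:ss}
A\bar x_i+BF_i\bar u_i=0,\qquad C_v\bar x_i=v_{ref}
\end{equation}
is solvable for every $i$ and every $v_{ref}$.

Let $\Lambda_A$ list, with multiplicity, the roots of the minimal
polynomial of $A$ in the closed right half plane. The numbers
\eqref{eq:spec} refer to this list, and are zero if it is empty. For
another list $\Lambda$ we write $\sigma(\Lambda)$ and $E(\Lambda)$.

\subsection{Varying sampling rate with notice}

A \emph{schedule} is a sequence $0=t_0<t_1<\cdots$ whose periods
$h_k=t_{k+1}-t_k$ belong to a set $\Hset\subset[h_{\min},T]$, with
$h_{\min}>0$. The input is constant on $[t_k,t_{k+1})$. Hence
$x^+=A^{h_k}x+B^{h_k}Fu$ at the sampling instants, where
\begin{equation}
\label{eq:disc}
\begin{gathered}
A^h\dfn e^{Ah}=I+\Gamma^hA,\qquad B^h\dfn\Gamma^hB,\\
\Gamma^h\dfn\int_0^he^{At}dt.
\end{gathered}
\end{equation}

The scheme has \emph{notice} $D\ge0$ if, at $t_k$, the schedule is
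known up to and including the first instant larger than $t_k+D$. With
$D=0$ only the past and current periods are known, as in \cite{ohs13}.
A controller can provide notice by queueing its own choices of period.
This delays its reaction to the network, but excludes no schedule.

A schedule-dependent matrix sequence $Z_k$ is \emph{uniformly
exponentially stable} (UES) if
$\|Z_{k-1}\cdots Z_l\|\le c\rho^{k-l}$ for all $k>l$, with $c$ and
$\rho<1$ independent of the schedule. Boundedness is also understood
uniformly over schedules.

\subsection{Controller and bank of virtual actuators}

We use the architecture of \cite{ohs13}. The nominal controller is
\begin{align}
\label{eq:uc}
u_c&=-K_k(\hat x-x_{ref})+u_{ref},\\
\hat x^+&=A^{h_k}\hat x+B^{h_k}u_c+L_k(y_c-C\hat x),
\end{align}
where $(x_{ref},u_{ref})$ solves \eqref{eq:ss} for $i=0$. The $i$-th VA
is
\begin{align}
\label{eq:va}
\theta_i^+&=A^{h_k}\theta_i+B^{h_k}u_c-B^{h_k}F_iu_i,\\
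\label{eq:vaout}
u_i&=-M_{i,k}\theta_i+N_{i,k}u_c,\qquad y_i=y+C\theta_i.
\end{align}
When the FDI unit diagnoses situation $i$, it sets $u=u_i$ and
$y_c=y_i$. For $i=0$ we take $M_{0,k}=0$ and $N_{0,k}=I$, and
$\theta_0$ is reset to zero. The gains at step $k$ may depend only on
the part of the schedule known at $t_k$.

\section{Controller and virtual actuator design}
\label{sec:design}

In Sections~\ref{sec:sums} and~\ref{sec:gains} we assume that
\begin{equation}
\label{eq:nyq}
\delta\dfn1-\omega T/\pi>0.
\end{equation}

\subsection{Exponential sums with many zeros}
\label{sec:sums}

For a list $\Lambda=(\lambda_1,\dots,\lambda_r)$, let $\Ex(\Lambda)$ be
the space of entire functions annihilated by
$\prod_j(d/dt+\lambda_j)$. Put $a_j=\re\lambda_j$, and let $\|f\|_t$
denote the norm in $L^2(t,\infty)$. In this subsection $x$ and $y$ are
real variables. We will use Wirtinger's inequality:
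$\int_0^h|f|^2\le(h/\pi)^2\int_0^h|f'|^2$ if $f(0)=f(h)=0$. Its use for
irregular sampling up to the Nyquist limit goes back to
\cite{grochenig}.

The first lemma is essentially due to Voorhoeve \cite{voorhoeve}. We
include the proof in order to fix the constants.

\begin{lem}
\label{lem:voor}
Let $0\ne g\in\Ex(\Lambda)$, with $|\im\lambda_j|\le b$ for all $j$,
and let $I$ be a compact interval of length $\ell$.
\begin{enumerate}[i)]
\item $\int_I|\im(g'/g)(x+\ii y)|\,dx\le\pi r+3b\ell$ for almost every
$y$.
\item If $g$ is real on $\R$, it has at most $r-1+b\ell/\pi$ zeros in
$I$.
\end{enumerate}
\end{lem}
\begin{proof}
Take $\Lambda$ minimal for $g$ and ordered by increasing imaginary
part. Let $g_0=g$, $g_j=g_{j-1}'+\lambda_jg_{j-1}$ and
$\rho_j=g_j/g_{j-1}$, so that $\rho_r=0$. For almost every $y$, none of
$g_0,\dots,g_{r-1}$ vanishes on $I+\ii y$. Let $J_j$ be the integral of
$|\im\rho_j|$ over this segment. For $j<r$,
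\[
\rho_j'/\rho_j=\rho_{j+1}-\rho_j-(\lambda_{j+1}-\lambda_j).
\]
Wherever $\im\rho_j\neq0$, the derivative of the continuous function
$|\mathrm{Arg}\,\rho_j|\in[0,\pi]$ is therefore at most
$|\im\rho_{j+1}|-|\im\rho_j|+\im(\lambda_{j+1}-\lambda_j)$. Now
$\im\rho_j$ vanishes either identically or finitely often, and in both
cases
\[
J_j\le J_{j+1}+\pi+\ell\im(\lambda_{j+1}-\lambda_j).
\]
Summing, and using $g'/g=\rho_1-\lambda_1$, we obtain
\begin{equation}
\label{eq:voor}
\int_I|b-\im(g'/g)(x+\ii y)|\,dx\le\pi(r-1)+2b\ell,
\end{equation}
which gives i). For ii), enlarge $I$ by an arbitrarily small amount so
that its endpoints are not zeros. As $y\downarrow0$, the integral of
$b-\im(g'/g)$ tends to $b\ell$ plus $\pi$ times the number of zeros in
$I$. Thus ii) also follows from \eqref{eq:voor}.
\end{proof}

The next lemma is a one-sided relative of the Tur\'an--Nazarov
inequality. The idea of removing exponents one at a time while
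controlling logarithmic derivatives is Nazarov's \cite{nazarov}. We
need a bound that does not deteriorate when the $a_j$ are large.

\begin{lem}
\label{lem:fast}
Let $\delta,\varepsilon\in(0,1]$, $a_j\ge\varepsilon$,
$|\im\lambda_j|\le\pi(1-\delta)$ and $R\ge2(r+2)/\delta$. Let
$f\in\Ex(\Lambda)$ be real on $\R$, with $|f|\le1$ on a finite set that
meets every closed unit subinterval of $[0,R]$. Then $|f(t)|\le e^{cR}$
for $t\ge2R$, where $c$ depends only on $\delta$ and $\varepsilon$.
\end{lem}
\begin{proof}
Below, $c$ denotes varying constants of this kind. Assume that
$f\neq0$. The finite set cuts $[0,R]$ into intervals of length at most
$1$, all but at most two of which have both endpoints in the set. If
$|f|$ exceeds $2$ on one of the latter, its interior contains two zeros
of $f-2$ or two zeros of $f+2$. By Lemma~\ref{lem:voor}-ii), applied
with the additional exponent $0$, this happens for at most
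$r+(1-\delta)R$ intervals. Hence $X=\{x\in[0,R]:|f(x)|\le2\}$ has
measure at least $\delta R-r-2\ge\delta R/2$.

Take $\Lambda$ minimal for $f$ and ordered by decreasing real part. Let
$f_0=f$ and $f_j=f_{j-1}+f_{j-1}'/\lambda_j$, so that
$0\neq f_{j-1}\in\Ex(\lambda_j,\dots,\lambda_r)$ and $f_r=0$. Put
$Y=\varepsilon R/(2\pi)$. Apply Lemma~\ref{lem:voor}-i) to $f_{j-1}$,
and to $s\mapsto f_{j-1}(\ii s)$ with $b=a_j$. This bounds the
imaginary part of $f_{j-1}'/f_{j-1}$ on horizontal segments and its
real part on vertical ones, and gives
\begin{multline*}
\int_0^R\!\!\int_0^Y\Big|\frac{f_{j-1}'}{f_{j-1}}(x+\ii y)\Big|dy\,dx\\
\le Y(\pi r+3\pi R)+R(\pi r+3a_jY)\le c|\lambda_j|RY.
\end{multline*}
The mean of $|f_j/f_{j-1}|$ over $X+\ii[0,Y]$ is thus at most $c$.
Similarly, $U(x)=\int_0^Y|\im(f'/f)(x+\ii y)|dy$ has mean at most $cR$
over $X$. By the Cauchy--Riemann equations, $|f(x+\ii y)|\le2e^{U(x)}$
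for almost every $x\in X$ and all $y\in[0,Y]$. We can therefore choose
$\zeta=x+\ii y$ at which this holds and $U+\sum_j|f_j/f_{j-1}|\le cR$.
Then $|f_j(\zeta)|\le2e^{cR}$ for all $j$.

The segment from $\zeta$ to $t\ge2R$ has direction $e^{-\ii\alpha}$,
with $0\le\tan\alpha\le\varepsilon/(2\pi)$. Hence
\[
\re(\lambda_je^{-\ii\alpha})\ge(a_j/2)\cos\alpha\ge|\lambda_j|/c.
\]
Solving $f_{j-1}'=\lambda_j(f_j-f_{j-1})$ along the segment gives
$\sup|f_{j-1}|\le|f_{j-1}(\zeta)|+c\sup|f_j|$ there. Since $f_r=0$ and
$r\le R$, the result follows by iteration.
\end{proof}

The design rests on the following lemma. Part i) is a variant of the
$L^2$ Markov inequality of \cite{bez}. Part ii) is the main technical
step: it shows that zeros in the recent past bring the constant below
$\pi/T$.

\begin{lem}
\label{lem:key}
Let $a_j>0$ and $|\im\lambda_j|\le\omega$, with \eqref{eq:nyq}. Let
$\varphi\in\Ex(\Lambda)$ be real on $\R$, with $\varphi(0)=0$.
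\begin{enumerate}[i)]
\item $\|\varphi'\|_0\le(\omega+2\sigma(\Lambda)/\pi)\|\varphi\|_0$.
\item There is $c_1$, depending only on $\delta$, such that
\[
\|\varphi'\|_0\le(1-\delta/4)(\pi/T)\|\varphi\|_0
\]
whenever $\varphi$ has a zero in every closed subinterval of length $T$
of $[-c_1T(1+E(\Lambda)),0]$.
\end{enumerate}
\end{lem}
\begin{proof}
i) On $\Ex(\Lambda)\subset L^2(0,\infty)$, the operator $S=-d/dt$
satisfies
$\langle Sf,g\rangle+\langle f,Sg\rangle=f(0)\overline{g(0)}$. Choose
an orthonormal basis $e_j$, with $b_j=e_j(0)\ge0$, in which $S$ is
upper triangular with diagonal $\lambda_j$. Then $b_j^2=2a_j$ and
$S=\ii\,\mathrm{diag}(\im\lambda_j)+J$, where $J_{jj}=b_j^2/2$ and
$J_{lj}=b_lb_j$ for $l<j$.

Cut $[0,2\sigma(\Lambda)]$ into consecutive intervals of lengths
$b_j^2$, and identify $e_j$ with the normalised indicator of the $j$-th
interval. Then $J$ is the compression to step functions of
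$Vf(x)=\int_x^{2\sigma(\Lambda)}f$. If $f$ corresponds to $\varphi$,
then $Vf(0)=\varphi(0)=0$. Wirtinger's inequality gives
$\|Vf\|\le(2\sigma(\Lambda)/\pi)\|f\|$, and i) follows.

ii) Rescale time so that $T=1$, and assume that $\varphi\ne0$. Put
\begin{gather*}
\bar E=1+E(\Lambda),\quad\gamma=\frac{\pi\delta}4,\quad
d=\frac{2e}\gamma,\quad\varepsilon=\frac1{6d},\\
\beta=\frac{2\bar E}{\gamma^2},\quad
R=\frac2\delta\Big(\frac{\bar E}\varepsilon+2\Big),\quad
\ell=\beta+1+\kappa d,
\end{gather*}
where the integer $\kappa\ge1$ is chosen in Step 4. Constants $c$ now
depend only on $\delta$, and not on $\kappa$. We will have
$2R+\ell\le c_1\bar E$, which defines $c_1$. After a translation, we
may thus assume that $\varphi(\ell)=0$ and that $\varphi$ has a zero in
every closed unit subinterval of $[-2R,\ell]$. We must show that
$\|\varphi'\|_\ell\le(\pi-\gamma)\|\varphi\|_\ell$.

\emph{Step 1: the Laplace transform.} Let $\Phi$ be the rational
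function equal to $\int_0^\infty e^{zt}\varphi(t)dt$ for $\re z\le0$.
The Takenaka--Malmquist orthonormal basis of $\Ex(\Lambda)$ has
transforms
\[
\frac{\sqrt{2a_j}}{\lambda_j-z}
\prod_{l<j}\frac{z+\bar\lambda_l}{z-\lambda_l}.
\]
For $z=x+\ii y$ with $x>0$, we have
$|z+\bar\lambda_l|^2=|z-\lambda_l|^2+4a_lx$. The Cauchy--Schwarz
inequality and a telescoping sum then give
\begin{equation}
\label{eq:Phi}
|\Phi(z)|^2\le\frac{\|\varphi\|_0^2}{2x}
\Big[\prod_j\Big(1+\frac{4a_jx}{|z-\lambda_j|^2}\Big)-1\Big].
\end{equation}
Let $Q=\{x\ge0,\ |y|\le\omega+\gamma\}$. On its horizontal sides, the
$j$-th factor is at most $e^{4a_jx/\gamma^2}$. Since
$a_j\le x+|z-\lambda_j|$, it is also at most
$(1+2x/\gamma)^2\le e^{4x/\gamma^2}$. The product is therefore at most
$e^{2\beta x}$. Using Plancherel's theorem on the vertical side, we
obtain
\begin{equation}
\label{eq:sides}
\begin{gathered}
|\Phi(x\pm\ii(\omega+\gamma))|\le\sqrt\beta\,e^{\beta x}\|\varphi\|_0,\\
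\int_{|y|\le\omega+\gamma}|\Phi(\ii y)|\,dy\le2\pi\|\varphi\|_0.
\end{gathered}
\end{equation}
The component of $\varphi(t)$ with exponent $\lambda_j$ is the residue
of $-\Phi(z)e^{-zt}$ at $\lambda_j$. In particular,
\begin{equation}
\label{eq:inv}
\varphi(t)=-\frac1{2\pi\ii}\int_{\partial Q}\Phi(z)e^{-zt}dz,\qquad t>0.
\end{equation}

\emph{Step 2: the zeros prevent fast decay.} For every $a>0$, the mean
of $\log\frac{s+a}{|s-a|}$ over $s\in[\varepsilon,2\varepsilon]$ is at
most $c\min\{1,a\}$. Indeed, the integrand is at most $4a/\varepsilon$
if $a\le\varepsilon/2$, and is always at most
$\log(1+4\varepsilon/|s-a|)$. Hence, for some
$s\in[\varepsilon,2\varepsilon]$, the product in \eqref{eq:Phi} is at
most $\prod_j(\frac{s+a_j}{s-a_j})^2\le e^{c\bar E}$ on the line $x=s$.

Write $\varphi=g+f$, where $g$ collects the exponents with $a_j<s$ and
$f$ those with $a_j>s$. Both functions are real on $\R$. Apply Step 1
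to $\varphi(\cdot+\ell)$, and integrate around the rectangle
$Q\cap\{x\le s\}$. This gives
\[
|g(t)|\le\mu\dfn e^{c\bar E+2\varepsilon(\ell+2R)}\|\varphi\|_\ell,
\qquad -2R\le t\le\ell.
\]
Thus $|f|\le\mu$ at the zeros of $\varphi$ in $[-2R,-R]$. Since $f$ has
at most $\bar E/\varepsilon$ exponents, Lemma~\ref{lem:fast} gives
$|f|\le e^{cR}\mu$ on $[0,\infty)$. Using $R\le c\bar E$,
$\sqrt\ell\le ce^{\varepsilon\ell}$ and
$3\varepsilon\ell\le c\bar E+\kappa/2$, we get
\begin{equation}
\label{eq:doubling}
\|\varphi\|_0\le\|\varphi\|_\ell+\sqrt\ell(1+e^{cR})\mu
\le e^{c\bar E+\kappa/2}\|\varphi\|_\ell.
\end{equation}

\emph{Step 3: a smooth cut-off.} Let $w$ be the convolution of the
indicator of $[\beta+1,\infty)$ with $\kappa$ copies of the uniform
density on $[0,d]$. It is Lipschitz, vanishes for $t\le\beta+1$, and
equals $1$ for $t\ge\ell$. Its Laplace transform is
\[
\hat w(p)=\frac{e^{-(\beta+1)p}}p\Big(\frac{1-e^{-dp}}{dp}\Big)^\kappa.
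\]
For $\re p>0$ and $|p|\ge\gamma$, it satisfies
$|\hat w(p)|\le\gamma e^{-\kappa}e^{-(\beta+1)\re p}/|p|^2$. Let
$\psi=w\varphi$. By \eqref{eq:inv} and Fubini's theorem, for $\eta>0$,
\[
\hat\psi(\eta+\ii\xi)=-\frac1{2\pi\ii}\int_{\partial Q}
\Phi(z)\hat w(z+\eta+\ii\xi)\,dz.
\]
Use \eqref{eq:sides} and let $\eta\downarrow0$. For
$|\xi|\ge\omega+2\gamma$ this yields
\[
|\hat\psi(\ii\xi)|\le
\frac{c\sqrt{\bar E}\,e^{-\kappa}\|\varphi\|_0}{(|\xi|-\omega-\gamma)^2}.
\]
By Plancherel's theorem, \eqref{eq:doubling} and
$\|\varphi\|_\ell\le\|\psi\|_0$,
\[
\|\psi'\|_0\le\big(\omega+2\gamma+e^{c\bar E-\kappa/2}\big)\|\psi\|_0.
\]

\emph{Step 4: conclusion.} Take the least $\kappa$ for which the last
exponential is at most $\gamma$. Then $\kappa\le c\bar E$, so that
$2R+\ell\le c_1\bar E$, as required. Since $\omega+3\gamma=\pi-\gamma$,
\[
\|\psi'\|_0^2\le(\pi-\gamma)^2\|\psi\|_0^2.
\]
The function $\psi$ vanishes at $0$, at $\ell$, and at intermediate
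points with gaps at most $1$. Wirtinger's inequality gives
$\int_0^\ell\psi'^2\ge(\pi-\gamma)^2\int_0^\ell\psi^2$. Subtracting,
and recalling that $\psi=\varphi$ on $[\ell,\infty)$, completes the
proof.
\end{proof}

\subsection{Controller design}
\label{sec:gains}

Let $c_\delta\dfn(3c_1+1)/\delta$, and consider the conditions
\begin{align}
\label{eq:c1}
&T(\omega+2\sigma/\pi)<\pi\quad\text{and}\quad D\ge0,\\
\label{eq:c2}
&\omega T<\pi\quad\text{and}\quad D\ge c_\delta TE.
\end{align}

\begin{lem}
\label{lem:gain}
Let $(A,G)$ be stabilisable, and let \eqref{eq:c1} or \eqref{eq:c2}
hold. Then there are bounded gains $M_k$, computable with notice $D$,
such that $A^{h_k}+\Gamma^{h_k}GM_k$ is UES. Under \eqref{eq:c1}, $M_k$
depends only on $h_k$.
\end{lem}
\begin{proof}
Choose coordinates in which $A=\mathrm{diag}(A_u,A_s)$, with $A_s$
Hurwitz and the spectrum of $A_u$ in the closed right half plane. It
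suffices to stabilise the controllable pair $(A_u,G_u)$ by feedback of
its own state, which we denote by $x_k$ at $t_k$. For $\nu>0$, let
\[
\mathcal A=\begin{bmatrix}A_u&G_u\\0&0\end{bmatrix}+\nu I,\qquad
\mathcal B=\begin{bmatrix}0\\I\end{bmatrix}.
\]
This pair is controllable. The components of
$\mathcal B^\top e^{-\mathcal A^\top t}q$ lie in $\Ex(\Lambda_\nu)$,
where $\Lambda_\nu$ consists of $\nu$ and $\Lambda_A+\nu$. Fix $\nu$ so
small that $E(\Lambda_\nu)\le E+1$ and, under \eqref{eq:c1},
$\omega+2\sigma(\Lambda_\nu)/\pi<\pi/T$.

If \eqref{eq:c1} holds, let $\Delta=0$. Otherwise, let
$\Delta=c_1T(E+2)$. In the latter case $E\ge\delta$, because $E<\delta$
implies $\sigma T=E$ and hence \eqref{eq:c1}. Thus \eqref{eq:c2} gives
$D\ge\Delta+T$. Let $j(k)$ be the least $j\ge k$ with
$t_j\ge t_k+\Delta$. In both cases, $t_{j(k+1)}$ is known at $t_k$.

By Lemma~\ref{lem:key}, there is $\Omega<\pi/T$ such that
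\begin{equation}
\label{eq:bern}
\|\varphi'\|_{t}\le\Omega\|\varphi\|_{t}
\end{equation}
for every real $\varphi\in\Ex(\Lambda_\nu)$ that vanishes at points
ending at $t$, having gaps at most $T$, and spanning a length of at
least $\Delta$. Fix $\tau>T/\pi$ with $\tau\Omega<1$. Wirtinger's
inequality, applied to $\varphi$ minus its affine interpolant, gives
$c_0>0$ such that, for all $h\le T$ and all smooth $\varphi$,
\begin{equation}
\label{eq:wirt}
\int_0^h\!\big(|\varphi|^2-\tau^2|\varphi'|^2\big)
\le c_0\big(|\varphi(0)|^2+|\varphi(h)|^2\big).
\end{equation}

With $\varphi(t)=\mathcal B^\top e^{-\mathcal A^\top(t-t_k)}q$ and a
scalar $\mu\ge2c_0/h_{\min}$, define the symmetric matrix $W_k$ by
\begin{multline}
\label{eq:W}
q^\top W_kq=\mu\sum_{j=k}^{j(k)}(\Delta+2T+t_k-t_j)|\varphi(t_j)|^2\\
+\int_{t_{j(k)}}^\infty\big(|\varphi|^2-\tau^2|\varphi'|^2\big)dt.
\end{multline}
All weights in the sum are at least $\mu T$. The number of terms is
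bounded, and so is $W_k$.

We claim that, for some $\mu$, $W_k\ge I/\mu$ for all $k$ and all
schedules. Otherwise, take violating unit vectors $q$ and
configurations $(t_j-t_k)_{k\le j\le j(k)}$ with $\mu\to\infty$, and
pass to a convergent subsequence. The integral in \eqref{eq:W} stays
bounded. Hence the limit $\varphi$ vanishes at all points of the limit
configuration, and its integral is nonpositive. This contradicts
\eqref{eq:bern}, since $\varphi\ne0$ by controllability. Fix $\mu$ as
in the claim.

Let $\tilde W_k=e^{-\mathcal Ah_k}W_{k+1}e^{-\mathcal A^\top h_k}$,
which is known at $t_k$. Then $q^\top\tilde W_kq$ is given by
\eqref{eq:W} with the same $\varphi$ and with $k+1$ in place of $k$. In
this passage, the weight of each of $t_{k+1},\dots,t_{j(k+1)}$
increases by at least $\mu h_{\min}\ge2c_0$. If $\varphi(t_k)=0$, then
by \eqref{eq:wirt} this increase compensates for the part of the
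integral that is removed. Since $\varphi(t_k)=\mathcal B^\top q$, the
upper left blocks satisfy
\begin{equation}
\label{eq:mono}
W_k^{11}\le\tilde W_k^{11}.
\end{equation}

Apply the input
\begin{equation}
\label{eq:gain}
u_k=\tilde W_k^{21}(\tilde W_k^{11})^{-1}x_k,
\end{equation}
and let $V_k=x_k^\top(\tilde W_k^{11})^{-1}x_k$. For a positive
definite $W$ and $z=(x,u)$, we have
$z^\top W^{-1}z\ge x^\top(W^{11})^{-1}x$, with equality if
$u=W^{21}(W^{11})^{-1}x$. Moreover,
$e^{\mathcal Ah_k}(x_k,u_k)=e^{\nu h_k}z$ with $z=(x_{k+1},u_k)$.
Therefore,
\begin{align*}
V_k&=e^{2\nu h_k}z^\top W_{k+1}^{-1}z\\
&\ge e^{2\nu h_k}x_{k+1}^\top(W_{k+1}^{11})^{-1}x_{k+1}
\ge e^{2\nu h_k}V_{k+1},
\end{align*}
where the last step is \eqref{eq:mono}. Both $\tilde W_k$ and its
inverse are bounded, so the gain is bounded and the loop is UES. If
$\Delta=0$, then $W_k$ is constant and \eqref{eq:gain} depends only on
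$h_k$.
\end{proof}

We take $K_k=-M_k$, with $M_k$ given by Lemma~\ref{lem:gain} for $G=B$.
This choice does not involve the fault matrices. The observer needs no
notice: we use a standard information filter with forgetting, together
with an observability argument as in \cite{wang}.

\begin{lem}
\label{lem:obs}
If $\omega T<\pi$, there are bounded gains $L_k$, depending only on
$h_0,\dots,h_k$, such that $A^{h_k}-L_kC$ is UES.
\end{lem}
\begin{proof}
In the above coordinates $C=[C_u\ \ C_s]$, with $(C_u,A_u)$ observable.
Let $R_0=I$ and
\[
S_k=R_k+C_u^\top C_u,\qquad
R_{k+1}=\tfrac14e^{-A_u^\top h_k}S_ke^{-A_uh_k}.
\]
Since $e^{-A_ut}$ grows at most polynomially, $R_k$ is bounded. Fix an
integer $p>n/\delta$. By Lemma~\ref{lem:voor}-ii), $C_ue^{A_ut}q$
cannot vanish at $p$ consecutive sampling instants unless $q=0$. By
compactness of $[h_{\min},T]^p$, and since $R_0=I$, the inverse
$R_k^{-1}$ is bounded as well.

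Let $L_k$ have upper block $e^{A_uh_k}S_k^{-1}C_u^\top$ and lower block
zero. Then $A^{h_k}-L_kC$ is block triangular, with diagonal blocks
$Z_k=e^{A_uh_k}S_k^{-1}R_k$ and $e^{A_sh_k}$. The result follows from
$Z_k^\top R_{k+1}Z_k=\frac14R_kS_k^{-1}R_k\le\frac14R_k$.
\end{proof}

\subsection{Virtual actuator design}

For $i\ge1$, take $M_{i,k}$ from Lemma~\ref{lem:gain} with $G=BF_i$. By
stabilisability, $[A\ \ BF_i]$ has full row rank. Together with
\eqref{eq:ss}, this shows that
$\left[\begin{smallmatrix}A&BF_i\\C_v&0\end{smallmatrix}\right]$ has
full row rank. Hence there are $P_i$ and $U_i$ such that
\begin{equation}
\label{eq:PU}
AP_i+B=BF_iU_i,\qquad C_vP_i=0.
\end{equation}
We take $P_0=0$ and $U_0=I$, and select
\begin{equation}
\label{eq:N}
N_{i,k}=U_i+M_{i,k}P_i.
\end{equation}
This is the feedforward rule of \cite{ohs13}, written in a form that
does not require $A^{-1}$.

\section{Closed-loop properties under VSR}
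\label{sec:cl}

Theorem~\ref{thm:track} below carries the argument of \cite{ohs13} over
to the present setting. Our main results are Theorem~\ref{thm:main},
which dispenses with the assumption on the gains, and
Theorem~\ref{thm:lower}, which bounds the notice from below.

\subsection{Setpoint tracking}

\begin{thm}
\label{thm:track}
Consider \eqref{eq:plant} with \eqref{eq:uc}--\eqref{eq:vaout} and
\eqref{eq:N}. Suppose that the gains are bounded, and that
$A^{h_k}-B^{h_k}K_k$, $A^{h_k}-L_kC$ and, for $i\ge1$,
$A_{i,k}\dfn A^{h_k}+B^{h_k}F_iM_{i,k}$ are UES. If situation $i$
persists and is correctly diagnosed from some sampling instant on, then
\begin{gather*}
\hat x\to x_{ref},\qquad u_c\to u_{ref},\qquad\theta_i\to P_iu_{ref},\\
x(t)\to x_{ref}-P_iu_{ref},\qquad v(t)\to v_{ref}.
\end{gather*}
The convergence is exponential, uniformly over schedules, and for $x$
and $v$ it holds in continuous time.
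\end{thm}
\begin{proof}
The sum $\xi=x+\theta_i$ satisfies $\xi^+=A^{h_k}\xi+B^{h_k}u_c$ and
$y_c=C\xi$. Let $\tilde\xi=\xi-\hat x$, $\zeta=\xi-x_{ref}$ and
$\tilde\theta=\theta_i-P_iu_{ref}$. By \eqref{eq:disc} and
\eqref{eq:PU}, for every $h$,
\begin{gather*}
A^hx_{ref}+B^hu_{ref}=x_{ref},\\
A^hP_i+B^h-B^hF_iU_i=P_i.
\end{gather*}
Since $u_c-u_{ref}=K_k(\tilde\xi-\zeta)$, it follows that
\begin{align*}
\tilde\xi^+&=(A^{h_k}-L_kC)\tilde\xi,\\
\zeta^+&=(A^{h_k}-B^{h_k}K_k)\zeta+B^{h_k}K_k\tilde\xi,\\
\tilde\theta^+&=A_{i,k}\tilde\theta+(I-A_{i,k})P_iK_k(\tilde\xi-\zeta).
\end{align*}
This is a cascade of UES systems with bounded couplings (for $i=0$,
$\tilde\theta\equiv0$). Hence all three errors decay exponentially.
Consequently, $x(t_k)\to\bar x_i=x_{ref}-P_iu_{ref}$ and
$u\to\bar u_i=U_iu_{ref}$. By \eqref{eq:PU}, this pair satisfies
\eqref{eq:ss}. It is thus an equilibrium of \eqref{eq:plant} with
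output $v_{ref}$, and the convergence extends between samples because
$h_k\le T$.
\end{proof}

\begin{thm}
\label{thm:main}
Let the plant satisfy the assumptions of Section~\ref{sec:probform},
and let $\Hset\subset[h_{\min},T]$. Suppose that either
\begin{enumerate}[i)]
\item $T(\omega+2\sigma/\pi)<\pi$ and $D\ge0$, or
\item $\omega T<\pi$ and $D\ge c_\delta TE$, where $c_\delta$ depends
only on $\delta=1-\omega T/\pi$.
\end{enumerate}
Then the design of Section~\ref{sec:design} can be implemented with
notice $D$, and the conclusions of Theorem~\ref{thm:track} hold for
every persistent, correctly diagnosed fault situation and every
schedule.
\end{thm}
\begin{proof}
Lemma~\ref{lem:gain}, applied to each $(A,BF_i)$, and
Lemma~\ref{lem:obs} provide gains that satisfy the hypotheses of
Theorem~\ref{thm:track}.
\end{proof}

The condition $\omega T<\pi$ cannot be weakened in general. If
$\pi/\omega\in\Hset$, then $A^{\pi/\omega}$ has an eigenvalue of
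modulus at least one with two independent left eigenvectors. A single
actuator then cannot stabilise the plant under this constant period.
For plants with $\sigma=0$, part i) reaches this limit without notice.

\subsection{Necessity of the notice}

By a \emph{control law with notice $D$} we mean any rule that gives
$u(t_k)$ as a function of $x(0)$ and of the instants known at $t_k$.
This includes nonlinear, dynamic and time-varying schemes that know
both the state and the fault. The role of the Blaschke product in the
next proof is similar to its role in limitation results for unreliable
channels, such as \cite{elia}.

\begin{thm}
\label{thm:lower}
Let $\omega T<\pi$, $\{T/3,2T/3,T\}\subset\Hset$, and $F=F_i$ with
$\mathrm{rank}\,BF_i=1$. Suppose that
\begin{equation}
\label{eq:short}
0\le D\le T(E-30)/20.
\end{equation}
Then, for every $x(0)$ outside a hyperplane and every control law with
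notice $D$, there is a schedule along which $|x(t_k)|$ grows at least
exponentially. The same holds if \eqref{eq:short} is replaced by the
existence of $\rho\in(0,1)$ and an integer $p\ge1$ such that
$(2p-1)T/3>D$ and
\begin{equation}
\label{eq:blaschke}
\rho^{-2p-1}\prod_{\lambda\in\Lambda_A}
\frac{\rho+e^{-T\re\lambda/3}}{1+\rho e^{-T\re\lambda/3}}<\frac1{\sqrt2}.
\end{equation}
\end{thm}
\begin{proof}
We first show that \eqref{eq:short} implies \eqref{eq:blaschke}, with
$\rho=1/2$ and the least admissible $p$. We have
$2p+3/2\le3D/T+9/2\le3E/20$. The function
$\log\frac{2+e^{-s}}{1+2e^{-s}}$ vanishes at $s=0$, and its derivative
$3/(5+4\cosh s)$ is positive and exceeds $0.325$ on $[0,1/3]$. The
product in \eqref{eq:blaschke} is therefore at most $e^{-0.108E}$. This
suffices, because $(3/20)\log2<0.104$.

\emph{Step 1: an interpolation property.} Let $\eta=T/3$. The part of
the plant with spectrum in the open right half plane can be written as
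$\dot x_+=A_+x_++b\tilde u$, where $\tilde u$ is scalar and $(A_+,b)$
is controllable. Its eigenvalues are thus the $\lambda\in\Lambda_A$
with $\re\lambda>0$, with the same multiplicities. Since
$\omega\eta<\pi$, the pair $(e^{-A_+\eta},b)$ is also controllable. Put
$\varphi_q(t)=q^\top e^{-A_+t}b$.

Take $r>1$ so close to $1$ that the points $re^{-\lambda\eta}$ lie in
the open unit disc, and that the Blaschke product $\mathfrak B$ with
these zeros satisfies
\[
\rho^{-2p-1}\max_{|z|=\rho}|\mathfrak B(z)|\le1/\sqrt2.
\]
This is possible by \eqref{eq:blaschke}, because a Blaschke factor with
zero $z_0$ has modulus at most $(\rho+|z_0|)/(1+\rho|z_0|)$ on
$|z|=\rho$.

The sequences $(r^j\varphi_q(j\eta))_{j\ge0}$, with complex $q$, form a
subspace $\mathcal K$ of $\ell^2$. By controllability, $\mathcal K$
consists of all solutions of the recurrence with characteristic roots
$re^{-\lambda\eta}$. Thus the generating function of any
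$f\perp\mathcal K$ is $\mathfrak Bg$, with $\|g\|_{H^2}=\|f\|$. Hence
\[
\sum_{j\le2p+1}|f_j|^2\le\rho^{-4p-2}\sum_{j\ge0}\rho^{2j}|f_j|^2
\le\tfrac12\|f\|^2.
\]
Let $P$ be the orthogonal projection onto $\mathcal K$, and let $\Pi$
extract the first $2p+2$ entries. We have shown that
$\Pi P\Pi^*\ge I/2$. For any $w$, the sequence
$P\Pi^*(\Pi P\Pi^*)^{-1}w\in\mathcal K$ therefore begins with $w$ and
has squared norm at most $2|w|^2$.

For real $q$, define the positive definite forms
\[
Q_k(q)=\sum_{j\ge2k+2}r^{2j}\varphi_q(j\eta)^2.
\]
Shifting time and taking real parts, we obtain the following. For each
$k\ge p-1$ there is a real $q'$ such that $\varphi_{q'}(j\eta)$
vanishes for $2(k+1-p)\le j\le2k+1$, takes any prescribed real values
for $j=2k+2$ and $j=2k+3$, and satisfies
\begin{equation}
\label{eq:interp}
Q_{k+1}(q')\le\sum_{j=2k+2}^{2k+3}r^{2j}\varphi_{q'}(j\eta)^2.
\end{equation}

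\emph{Step 2: the schedule.} We choose $t_j\in\{2j\eta,(2j+1)\eta\}$,
so that all periods belong to $\Hset$. Since
$t_{j+p}-t_j\ge(2p-1)\eta>D$, the input $u(t_j)$ is determined by
$t_0,\dots,t_{j+p}$. Hence $t_0,\dots,t_k$ determine the linear form
\[
\ell_k(q)=q^\top A_+e^{-A_+t}x_+(t)\big|_{t=t_{k+1-p}}.
\]
The expression on the right has time derivative
$-\varphi_q'(t)\tilde u$. Since $\tilde u$ is held between samples,
$\ell_{k+1}(q)=\ell_k(q)$ whenever $\varphi_q$ vanishes at $t_{k+1-p}$
and $t_{k+2-p}$, whatever the input.

For $k\ge p-1$, we construct $q_k\neq0$ such that $\varphi_{q_k}$
vanishes at $t_{k+1-p},\dots,t_k$, and such that
$\ell_k(q_k)^2/Q_k(q_k)$ is nondecreasing in $k$. Let $t_j=2j\eta$ for
$j<p$, and take $q_{p-1}\ne0$ from Step 1. The initial ratio is
positive for $x(0)$ outside a hyperplane.

Given $q_k$, take $q'$ from Step 1 with $\varphi_{q'}=-\varphi_{q_k}$
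at $(2k+2)\eta$ and $\varphi_{q'}=\varphi_{q_k}$ at $(2k+3)\eta$. Put
$q^\pm=q_k\pm q'$. The parallelogram law and \eqref{eq:interp} give
\begin{align*}
Q_{k+1}(q^+)+Q_{k+1}(q^-)&\le2Q_k(q_k),\\
\ell_k(q^+)^2+\ell_k(q^-)^2&\ge2\ell_k(q_k)^2.
\end{align*}
Hence some nonzero $q_{k+1}\in\{q^+,q^-\}$ satisfies
\[
\frac{\ell_k(q_{k+1})^2}{Q_{k+1}(q_{k+1})}\ge
\frac{\ell_k(q_k)^2}{Q_k(q_k)}.
\]
Set $t_{k+1}=(2k+2)\eta$ if $q^+$ was chosen, and $t_{k+1}=(2k+3)\eta$
otherwise. Then $\varphi_{q_{k+1}}$ vanishes at
$t_{k+1-p},\dots,t_{k+1}$. Thus $\ell_{k+1}(q_{k+1})=\ell_k(q_{k+1})$,
which completes the induction.

Finally, let $t=t_{k+1-p}$. The difference $(2k+2)\eta-t$ takes only
two values. By controllability,
$Q_k(q)\ge c\,r^{4k}|e^{-A_+^\top t}q|^2$, with $c>0$ independent of
$k$. Therefore
\[
|A_+x_+(t)|^2\ge c\,r^{4k}\ell_k(q_k)^2/Q_k(q_k),
\]
and the right-hand side grows at least exponentially.
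\end{proof}

Let $D^\star$ be the infimum of the notices with which some scheme
achieves bounded states and setpoint tracking for all initial states,
schedules and persistent, correctly diagnosed faults. Suppose that
$\omega T<\pi$, $\{T/3,2T/3,T\}\subset\Hset$, some $BF_i$ has rank one,
and $E\ge60$. Then Theorems~\ref{thm:main} and~\ref{thm:lower} give
\begin{equation}
\label{eq:sharp}
TE/40\le D^\star\le c_\delta TE,
\end{equation}
and the upper bound is achieved by a linear VA scheme.

\section{Examples}
\label{sec:example}

The single-input plant in \cite[Example~1]{sevim} has eigenvalues
$1\pm2\ii$ and $0.5$. The design given there allows periods up to about
$0.62$. Here $\omega=2$ and $\sigma=2.5$, so Lemma~\ref{lem:gain}
provides gains that depend only on the current period for every
$T<\pi/(2+5/\pi)=0.874\ldots$ and every $h_{\min}>0$. With finite
notice, every $T<\pi/2$ is allowed. No larger range is possible, since
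the period $\pi/2$ is pathological.

The second example shows that a fault alone can make notice necessary.
Let $\Hset=\{1,2,3\}$, $C=I$, $C_v=(1\ 0\ 0\ 0)$ and
\[
A=\mathrm{diag}(2,3,4,5),\qquad
B=A\begin{pmatrix}1&1&1&1\\1&1&-1&-1\end{pmatrix}^{\!\top},
\]
and let each fault be the loss of one actuator. Each column of $B$
gives a controllable pair for which \eqref{eq:ss} is solvable. Since
the eigenvalues are real, reconfiguration is possible under every
constant period.

The healthy plant can be controlled under VSR without notice. Indeed,
$u_1+u_2$ and $u_1-u_2$ drive the pairs $(x_1,x_2)$ and $(x_3,x_4)$
separately. Each pair has the form $x_j^+=x_j+g_j(x_j+\tilde u)$,
$j=1,2$, where $0<g_1<g_2$ depend on $h$. We assign a common
eigenvector, in the spirit of \cite{ho13}. Fix $\kappa>1$ close to $1$,
and choose $\tilde u$ so that $x_2^+=\kappa x_1^+$. After the first
step, the pair is multiplied at each step by
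\[
1-\frac{\kappa-1}{1/g_1-\kappa/g_2},
\]
which lies in $(0,1)$ for all three periods. The observer gain can be
taken as $A^h$.

After either fault, however, \eqref{eq:blaschke} holds with $T=3$,
$p=1$ and $\rho=1/5$, because
\[
5^3\prod_{\lambda=2}^5\big(\tfrac15+e^{-\lambda}\big)<0.48.
\]
By Theorem~\ref{thm:lower}, no control law with $D=0$ keeps the state
bounded for all schedules. Thus nominal VSR control and
reconfigurability under uniform sampling do not by themselves imply
reconfigurability under VSR, as a literal reading of the abstract of
\cite{ohs13} would suggest. The theorems of \cite{ohs13} are not
affected, since they assume that the VA gains exist.
Theorem~\ref{thm:main}-ii) restores tracking with a finite notice.

\section{Conclusions}
\label{sec:conclusions}

We have shown that, below the Nyquist limit of the unstable modes, the
gains required by the VA strategy under controller-driven sampling
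exist once the sampling instants are announced a time $c_\delta TE$ in
advance. For a fault that leaves one actuator, and under the conditions
stated for \eqref{eq:sharp}, no scheme can work with a notice of
smaller order. We have not computed $c_\delta$ or its growth near the
Nyquist limit. When several actuators survive, the upper bound remains
valid but can be conservative, and the exact order in that case remains
open. As in \cite{ohs13}, correct diagnosis has been assumed.

\end{document}
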